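\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\PES}{\texttt{PES}}
\newcommand{\ETC}{\texttt{ETC}}
\newcommand{\EWC}{\texttt{EWC}}

\title{Learning the Dynamic VCG Mechanism in Linear MDPs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller facing an unknown linear Markov decision process can learn the dynamic Vickrey--Clarke--Groves mechanism with regret $\tilde O(T^{2/3})$ over $T$ rounds, and this rate is optimal. We give a short proof of this theorem of Qiu, Lyu, Meng, Wang, Yang and Jordan. One truncated sum of bonuses controls every estimation error, and one formula for an agent's utility yields all the regret and incentive guarantees. The lower bound follows from testing the seller's revenue in a problem with two actions. We recover the published upper bounds under two provisos: the executed policy is selected at finite precision, and $T$ exceeds the exploration length by a logarithmic factor. Examples show that the published statement is false if either proviso is dropped.
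\end{abstract}

\section{Introduction}

In dynamic mechanism design, a seller allocates resources among self-interested agents while the state of the world evolves. The Vickrey--Clarke--Groves (VCG) mechanism runs the policy of greatest welfare and charges each agent the loss she imposes on the others. That charge depends on what the others could have achieved without her. A seller who has to learn the environment must therefore evaluate policies that she does not want to run.

\citet{qiu} solve this problem for linear Markov decision processes (MDPs) by reward-free exploration. Their Theorems 4.1 and 4.2 bound three regrets, and the violations of individual rationality and truthfulness, by $\tilde O(T^{2/3})$. Their Theorem 4.3 is a lower bound of the same order in $T$. We reprove these results with three simplifications.

First, we measure the uncertainty of a policy by the expectation of its sum of bonuses, truncated along each trajectory. One telescoping lemma relates this quantity to exploration, planning and policy evaluation alike. It also saves a factor of the horizon in the leading estimation error.

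Second, an agent's utility equals her marginal contribution minus a policy error and a price error. All five guarantees, for all eight settings of the hyperparameters, follow from this formula. The original proof uses separate decompositions and treats the two learning strategies in turn.

Third, small regret forces the seller's revenue to be close to the VCG revenue. Revenue is observable, so the $T^{2/3}$ lower bound reduces to testing the bias of a coin.

Besides textbook facts, we use only the self-normalized inequality of \citet{aps}. We do not prove the upper bounds in their literal published form, because that form fails in two corner cases (Proposition~\ref{prop:need}). With very many actions, an exact $\arg\max$ can memorize the data, so we select the executed policy at finite precision. When $T$ barely exceeds the exploration length, a lower-order term matters, so our theorem retains it.

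\subsection{Related Works}

\citet{kand} study VCG learning for bandits. The regret notions, the choice between optimistic and pessimistic prices, the reduction of regrets to welfare and price errors, and the two-instance approach to the $T^{2/3}$ lower bound come from their work. Offline and average-reward versions are treated by \citet{lyu} and \citet{leon}. For the theorems considered here, we know of no earlier proof other than that of \citet{qiu}.

Our confidence bound follows the covering argument of \citet{jin}, and the exploration routine is due to \citet{wang}. Truncated error recursions appear in \citet{kauf} and \citet{chen}. The latter already save the same factor of the horizon, using a larger exploration reward. \citet{ghosh} observed that covering breaks down when one reward is evaluated under a policy that is greedy for another. Rounding before a discontinuous selection is a device of \citet{xie}.

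To obtain the published power of the logarithm, we combine a doubling argument with a trace potential, which is the case $p=2$ in \citet{carp}. The dimension-dependent lower bound is the standard hypercube argument \citep[Chapter~24]{ls}, embedded in a transition as in \citet{zhou}. Our second counterexample uses a geometric sequence of the kind that makes the elliptical potential bound tight \citep{li}.

\section{Problem Setup}

An episodic MDP has states $\cS$, actions $\cA$, horizon $H$, kernels $P_h$ and a fixed initial state $x_1$. We write $P_hV(x,a)=\int V\,dP_h(\cdot\mid x,a)$. The seller has index $0$ and the agents have indices $i\in[n]$. Rewards are observed with exogenous noise and have means $r_{i,h}(x,a)$. Observations lie in $[0,R_{\max}]$ for the seller and in $[0,1]$ for an agent. Put $n_R=n+R_{\max}$.

Let $V_h^\pi(x;r)$ be the value of policy $\pi$ for reward $r$ from state $x$ at step $h$. We abbreviate $V^\pi(r)=V_1^\pi(x_1;r)$ and $V^*(r)=\max_\pi V^\pi(r)$. As usual, maxima over actions are assumed to be attained measurably.

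\paragraph{Markov VCG Mechanism.}
Let $R=\sum_{i=0}^nr_i$ and $R^{-i}=R-r_i$. Under a policy $\pi$ and prices $p_i$, the utilities are
\[
u_i=V^\pi(r_i)-p_i,\qquad u_0=V^\pi(r_0)+\textstyle\sum_{i=1}^n p_i .
\]
They sum to the welfare $V^\pi(R)$. The VCG mechanism runs an optimal policy $\pi_*$ for $R$ and charges $p_{i*}=V^*(R^{-i})-V^{\pi_*}(R^{-i})$. Its utilities are denoted by $u_{i*}$.

\paragraph{Mechanism Design with an Unknown MDP.}
In round $t\in[T]$ the seller chooses a policy $\pi^t$ and prices $p_{it}$, giving utilities $u_{it}$. Set $U_{iT}=\sum_tu_{it}$ and
\[
\Reg^W_T=\sum_{t=1}^T\bigl(V^*(R)-V^{\pi^t}(R)\bigr),\qquad
\Reg_{iT}=Tu_{i*}-U_{iT},\qquad
\Reg^\sharp_T=\sum_{i=1}^n\Reg_{iT}.
\]
An untruthful agent reports samples from another reward function $\tilde r_i$. Fix the reported reward functions of all agents other than $i$. Let $U_{iT}$ and $\tilde U_{iT}$ be her total utilities when she is truthful and untruthful, respectively. Approximate individual rationality is a lower bound on $U_{iT}$. Approximate truthfulness is an upper bound on $\tilde U_{iT}-U_{iT}$. Approximate efficiency is an upper bound on $\Reg^W_T$ when everyone is truthful.

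\paragraph{Linear MDP.}
For a known map $\phi:\cS\times\cA\to\mathbb R^d$ with $\|\phi\|\le1$,
\[
P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r_{i,h}(x,a)=\langle\phi(x,a),\theta_{ih}\rangle .
\]
The vector of total variations of $\mu_h$ has norm at most $\sqrt d$, and $\|\theta_{ih}\|\le\sqrt d$ for $i\in[n]$. Reported rewards satisfy the same assumptions, as is implicit in the concentration argument of \citet{qiu}. We allow $\|\theta_{0h}\|\le\max\{1,R_{\max}\}\sqrt d$, so that the seller's reward can reach $R_{\max}$, as it does in their lower bound.

\section{Algorithm}\label{sec:alg}

We recall the algorithm \texttt{VCG-LinMDP} of \citet{qiu}, with their choice $\lambda=1$ of ridge parameter. Its hyperparameters are $\zeta_1\in\{\ETC,\EWC\}$ (explore then commit, or explore while committing) and $\zeta_2,\zeta_3\in\{\OPT,\PES\}$. We identify $\OPT$ with $+1$ and $\PES$ with $-1$. In this section and Appendix~\ref{app:key}, \emph{rewards and prices are measured in units of $Hn_R$}, so all value functions lie in $[0,1]$.

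\subsection{Algorithmic Framework}

Fix $\delta\in(0,1]$ and an absolute constant $c\ge20$. Let $\iota=\log(36ndHT/\delta)$ and $\beta=cd\sqrt\iota$. Write $[z]_\alpha$ for the projection of $z$ onto $[0,\alpha]$, and $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$ for the feature at step $h$ of round $\tau$. The Gram matrix and bonus are
\[
\Lambda_h^s=I+\sum_{\tau<s}\phi_h^\tau(\phi_h^\tau)^\top,\qquad b_h^s=\bigl[\beta\|\phi\|_{(\Lambda_h^s)^{-1}}\bigr]_1 .
\]
Every subroutine is a \emph{pass} of least-squares value iteration. A pass has a data index $s\le T$, a reward $r$ with reported samples $r_h^\tau$, a multiplier $\sigma$ and caps $\alpha_h$. Starting from $V_{H+1}=0$, it computes
\[
w_h=(\Lambda_h^s)^{-1}\sum_{\tau<s}\phi_h^\tau\bigl(r_h^\tau+V_{h+1}(x_{h+1}^\tau)\bigr),\qquad
Q_h=\bigl[[\phi^\top w_h]_1+\sigma b_h^s\bigr]_{\alpha_h}.
\]
A \emph{planning} pass sets $V_h(x)=\max_aQ_h(x,a)$. An \emph{evaluation} pass for $\pi$ sets $V_h(x)=Q_h(x,\pi_h(x))$.

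\subsection{Exploration Phase}

In round $t\le K$, run a planning pass with $s=t$, $r=0$, $\sigma=1+1/H$ and $\alpha_h=1$. Execute a greedy policy $\pi^t$ and charge nothing.

\subsection{Exploitation Phase}

In round $t>K$, use $s=K+1$ under \ETC{} and $s=t$ under \EWC. The caps are $\alpha_h=(H-h+1)\bar r$, where $\bar r$ bounds the one-step reward: $\bar r=1/H$ for $R$ and $\bar r=(n_R-1)/(Hn_R)$ for $R^{-i}$.
\begin{enumerate}
\item Plan for $R$ with $\sigma=1$, and select a greedy policy $\pi^t$.
\item Plan for $R^{-i}$ with $\sigma=\zeta_2$, and set $F_t^{-i}=V_1(x_1)$.
\item Evaluate $\pi^t$ for $R^{-i}$ with $\sigma=\zeta_3$, and set $G_t^{-i}=V_1(x_1)$.
\item Execute $\pi^t$ and charge $p_{it}=F_t^{-i}-G_t^{-i}$.
\end{enumerate}

\paragraph{Finite Precision.}
Our one convention concerns the selection in step 1. We require that, for some set $\Pi$ of maps $\cS\to\cA$ fixed in advance,
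\begin{equation}\label{eq:sel}
\pi_h^t\in\Pi,\qquad|\Pi|\le e^{7d^2\iota},\qquad Q_h(x,\pi_h^t(x))\ge\max_aQ_h(x,a)-\frac1{HT}.
\end{equation}
In a tabular MDP the exact $\arg\max$ qualifies, since $|\cA|^{|\cS|}\le e^d$. In general, define $\bar Q_h$ like $Q_h$, with the entries of $w_h$ and $(\Lambda_h^s)^{-1/2}$ rounded to the nearest multiple of $1/(3dHT^2)$. Taking the $\arg\max$ of $\bar Q_h$, with a fixed rule for ties, satisfies \eqref{eq:sel} by Lemma~\ref{lem:net}. Thus \eqref{eq:sel} places no restriction on the MDP.

\section{Main Results}

Put
\[
\Delta=dH^{7/3}\iota^{1/3}T^{2/3},\qquad \Delta'=d^{3/2}H^2\iota\sqrt T,\qquad K=\lfloor\Delta/H\rfloor,\qquad \rho=\frac1H+\frac{K\log(1+K)}{H^2T}.
\]
This is the exploration length $K$ of \citet{qiu}. With the absolute constant $C=2^{17}c^2$, let
\[
\cE=C\rho\,n_R\Delta,\qquad
\Gamma=\begin{cases}\cE&\text{under \ETC},\\ \min\{\cE,\,Cn_R\Delta'\}&\text{under \EWC}.\end{cases}
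\]

\begin{theorem}\label{thm:main}
Let $T>K$, fix $\tilde r_1,\dots,\tilde r_n$, and run \texttt{VCG-LinMDP} with any $\zeta_1,\zeta_2,\zeta_3$ and a selection satisfying \eqref{eq:sel}. With probability at least $1-\delta$, the following hold for all $i\in[n]$. In items 1--3, all agents are truthful.
\begin{enumerate}
\item $\Reg_T^W\le n_R\Delta+\Gamma$.
\item $\Reg_{iT}\le\Delta+\Gamma+2\cE$. If $(\zeta_2,\zeta_3)=(\PES,\OPT)$, then $\Reg_{iT}\le\Delta+\Gamma$.
\item $\Reg_{0T}\le n_R\Delta+2n\cE$. If $(\zeta_2,\zeta_3)=(\OPT,\PES)$, then $\Reg_{0T}\le n_R\Delta$.
\item $U_{iT}\ge-3\cE$, whether or not the other agents are truthful.
\item $\tilde U_{iT}-U_{iT}\le\Delta+3\cE$, whether or not the other agents are truthful.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
Metric&\ETC&\EWC\\\hline
$\Reg^W_T$&$(1+2\hat c)n_R\Delta$&$n_R\Delta+6\hat cn_R\Delta'$\\
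$\Reg_{iT}$, $(\PES,\OPT)$&$(1+2\hat cn_R)\Delta$&$\Delta+6\hat cn_R\Delta'$\\
$\Reg_{iT}$, $(\OPT,\PES)$&$(1+6\hat cn_R)\Delta$&$(1+4\hat cn_R)\Delta+6\hat cn_R\Delta'$\\
$\Reg_{0T}$, $(\PES,\OPT)$&$(1+4\hat cn)n_R\Delta$&$(1+4\hat cn)n_R\Delta$\\
$\Reg_{0T}$, $(\OPT,\PES)$&$n_R\Delta$&$n_R\Delta$\\
$-U_{iT}$&$6\hat cn_R\Delta$&$6\hat cn_R\Delta$\\
$\tilde U_{iT}-U_{iT}$&$(1+4\hat cn_R)\Delta$&$(1+8\hat cn_R)\Delta$\\\hline
\end{tabular}
\caption{The bounds in Theorems 4.1 and 4.2 of \citet{qiu}. They write $\hat c$ for an unspecified absolute constant, both here and in the bonus. We keep the two constants separate.}\label{tab}
\end{table}

\paragraph{Further Discussion on Theorem~\ref{thm:main}.}
Suppose that
\begin{equation}\label{eq:burn}
T\ge K\log(1+K)/H^2 .
\end{equation}
Then $\rho\le2$, and Theorem~\ref{thm:main} gives every entry of Table~\ref{tab} with $\hat c=2C$. Condition \eqref{eq:burn} holds for all large $T$, and indeed $\rho\to1/H$. When it fails, $\Delta>H^3T/\log(1+K)$, so the table is within a logarithmic factor of the trivial bounds. Neither of our two provisos can simply be deleted.

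\begin{proposition}\label{prop:need}
Let ties go to the first maximizer in a fixed order. For any constants $c$ and $\hat c$:
\begin{enumerate}
\item[(a)] If an exact $\arg\max$ replaces \eqref{eq:sel}, there are finite instances with $n,d,H,\delta$ fixed and $T\to\infty$ on which \ETC{} has $\Reg_{0T}=\Omega(T)$ with probability $1-o(1)$.
\item[(b)] There are instances satisfying \eqref{eq:sel} and $T>K$ on which the bound for $-U_{iT}$ in Table~\ref{tab} fails surely, under both \ETC{} and \EWC.
\end{enumerate}
\end{proposition}

The lower bound needs neither proviso. Write $M_T=\max\{n\Reg_T^W,\Reg_T^\sharp,\Reg_{0T}\}$.

\begin{theorem}\label{thm:low}
Let $n\ge3$, $H\ge2$, $d\ge4$ and $T\ge(d-2)^2/4$. For every algorithm there is an instance with truthful agents on which
\[
\EE M_T=\Omega\bigl(nH\min\{T,(nT)^{2/3}\}+nn_RdH\sqrt T\bigr).
\]
\end{theorem}

Theorem 4.3 of \citet{qiu} assumes $T\ge\max\{16(n-1)/(H-1),\,64(d-3)^2H\}$. This implies our hypothesis and also $HT\ge n$. Their bound $\Omega(n^{4/3}H^{2/3}T^{2/3}+nn_Rd\sqrt{HT})$ therefore follows.

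\section{Proof Sketch}

\paragraph{Upper Bounds.}
Call $\EE_\pi\min\{1,\sum_hb_h^s(x_h,a_h)\}$ the \emph{width} of $\pi$. Telescoping the Bellman errors until the bonuses add up to $1$ bounds every value error by a constant times a width. The same argument shows that each exploration policy has the largest width up to a factor $8$. A potential argument then makes all widths small after $K$ rounds. The policy and price errors are therefore small, and they determine all the utilities.

\paragraph{Lower Bound.}
The agents' and seller's regrets sum to the welfare regret, so $M_T\ge|\Reg_{0T}|$. We make the VCG revenue depend on a coin that only a suboptimal action can toss. To detect a bias $\eta$, the seller must play that action about $\eta^{-2}$ times. Otherwise her revenue is off by order $\eta T$. The two costs balance at $T^{2/3}$.

Complete proofs are in the appendices.

\section{Conclusion}

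The guarantees for learning the Markov VCG mechanism rest on one measure of uncertainty and one utility formula, and their optimality in $T$ rests on a test of the revenue. The upper and lower bounds still differ in their dependence on $n$, $d$ and $H$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

All that we need from learning is the following lemma, proved in Appendix~\ref{app:key}. In any run of the algorithm, $R$ and $R^{-i}$ denote sums of the \emph{reported} reward functions. Put $\varepsilon=\cE/T$ and $\gamma_t=V^*(R)-V^{\pi^t}(R)$.

\begin{lemma}\label{lem:key}
Fix the reported reward functions. With probability at least $1-\delta/(3n)$, we have $\sum_{t>K}\gamma_t\le\Gamma$ and, for all $t>K$ and $i\in[n]$,
\[
0\le\zeta_2\bigl(F_t^{-i}-V^*(R^{-i})\bigr)\le\varepsilon,\qquad
0\le\zeta_3\bigl(G_t^{-i}-V^{\pi^t}(R^{-i})\bigr)\le\varepsilon .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
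The theorem concerns $n+2\le3n$ runs: everyone is truthful, everyone reports $\tilde r_j$, or agent $i$ is truthful and the others report $\tilde r_j$. With probability at least $1-\delta$, the lemma holds in all of them.

For $t>K$, the price error
\[
\epsilon_{it}=\bigl(F_t^{-i}-V^*(R^{-i})\bigr)-\bigl(G_t^{-i}-V^{\pi^t}(R^{-i})\bigr)
\]
lies in an interval of length $2\varepsilon$ that is the same in every run. This interval is $[0,2\varepsilon]$ for $(\OPT,\PES)$, $[-2\varepsilon,0]$ for $(\PES,\OPT)$, and $[-\varepsilon,\varepsilon]$ otherwise. By the definition of the price,
\[
u_{it}=V^{\pi^t}(r_i+R^{-i})-V^*(R^{-i})-\epsilon_{it}.
\]
The marginal contribution $m_i=V^*(r_i+R^{-i})-V^*(R^{-i})$ lies in $[0,H]$ and does not depend on agent $i$'s report. Hence
\begin{equation}\label{eq:util}
u_{it}=m_i-\gamma_t-\epsilon_{it}\ \text{ if $i$ is truthful},\qquad u_{it}\le m_i-\epsilon_{it}\ \text{ always}.
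\end{equation}
If everyone is truthful, then $u_{i*}=m_i$ and $u_{0*}=V^*(R)-\sum_im_i\le Hn_R$. Since utilities sum to welfare, we then also have
\begin{equation}\label{eq:seller}
u_{0*}-u_{0t}=\gamma_t-\textstyle\sum_{i=1}^n(\gamma_t+\epsilon_{it})\le-\sum_{i=1}^n\epsilon_{it}.
\end{equation}
For $t\le K$ prices vanish, so $u_{0t}\ge0$ and $u_{it}\in[0,H]$. Together with \eqref{eq:util} and \eqref{eq:seller}, this bounds the contribution of one round to each quantity:
\[
\begin{array}{c|ccccc}
&\Reg^W_T&\Reg_{iT}&\Reg_{0T}&-U_{iT}&\tilde U_{iT}-U_{iT}\\\hline
t\le K&Hn_R&H&Hn_R&0&H\\
t>K&\gamma_t&\gamma_t+\epsilon_{it}&-\sum_i\epsilon_{it}&\gamma_t+\epsilon_{it}&\gamma_t+\epsilon_{it}-\tilde\epsilon_{it}
\end{array}
\]
Here $\tilde\epsilon_{it}$ is the price error in the run where $i$ is untruthful, so $\epsilon_{it}-\tilde\epsilon_{it}\le2\varepsilon$. Summing each column over $t$, with $HK\le\Delta$ and $\Gamma\le\cE$, gives items 1--5.
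\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We work in units of $Hn_R$. For a trajectory $(x_h,a_h)_{h\le H}$, define
\[
z_s=\beta\sum_h\|\phi(x_h,a_h)\|_{(\Lambda_h^s)^{-1}},\qquad
D_s=\min\{1,z_s\}=\min\Bigl\{1,\sum_hb_h^s(x_h,a_h)\Bigr\}.
\]
Let $\EE_\pi$ average over a fresh trajectory of $\pi$, with the data held fixed. The largest width $g_s=\sup_\pi\EE_\pi D_s$ is nonincreasing in $s$, because the Gram matrices increase.

\subsection{Preliminaries for Proofs}

\begin{lemma}[Rounding]\label{lem:net}
In every pass, $\|Q_h-\bar Q_h\|_\infty\le1/(2HT)$, and $\bar Q_h$ belongs to a fixed set $\mathcal Q$ of at most $e^{7d^2\iota}$ functions.
\end{lemma}

\begin{proof}
Let $B=(\Lambda_h^s)^{-1/2}$. The $d+d^2$ entries of $w_h$ and $B$ lie in $[-T,T]$, so each has at most $6dHT^3+1\le e^{3\iota}$ rounded values. There are at most $6H\le e^\iota$ pairs $(\sigma,\alpha_h)$. This gives the count.

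Rounding moves $w_h$ and $B$ by at most $\eta=1/(6HT^2)$ in norm. Since $\|B\phi\|\ge\|\phi\|/\sqrt T$, the relative change in $\|B\phi\|$ is at most $\eta\sqrt T$. So is the absolute change in $[\beta\|B\phi\|]_1$. As $|\sigma|\le2$, the function $Q_h$ changes by at most $3\eta\sqrt T\le1/(2HT)$.
\end{proof}

\begin{lemma}[Bellman Errors]\label{lem:conf}
With probability at least $1-e^{-\iota}$, at every step and every $(x,a)$,
\begin{align}
0\le\sigma(Q_h-r_h-P_hV_{h+1})&\le2b_h^s&&\text{in all exploitation passes},\label{eq:exploit}\\
\min\{1,P_hV_{h+1}+b_h^s/2\}\le Q_h&\le P_hV_{h+1}+3b_h^s&&\text{in all exploration passes}.\label{eq:explore}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal V$ consist of $0$ and the functions $\max_a\bar Q(\cdot,a)$ and $\bar Q(\cdot,\pi(\cdot))$, for $\bar Q\in\mathcal Q$ and $\pi\in\Pi$. Then $|\mathcal V|\le3e^{14d^2\iota}$, and every $V_{h+1}$ is uniformly within $1/(2T)$ of a member of $\mathcal V$.

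Fix $h$, $V\in\mathcal V$ and $r\in\{0,R,R^{-1},\dots,R^{-n}\}$. The noise
\[
\xi_\tau(V)=r_h^\tau+V(x_{h+1}^\tau)-(r_h+P_hV)(x_h^\tau,a_h^\tau)
\]
is conditionally centered and ranges over an interval of length $2$, so it is $1$-sub-Gaussian. Apply Lemma~\ref{lem:aps} with $p=e^{-16d^2\iota}$, using $\log\det\Lambda_h^s\le d\iota$. Outside an event of probability $(n+2)H|\mathcal V|p\le e^{-\iota}$,
\[
\Bigl\|\sum_{\tau<s}\phi_h^\tau\xi_\tau(V)\Bigr\|_{(\Lambda_h^s)^{-1}}\le6d\sqrt\iota\qquad\text{for all such $h,V,r$ and all $s\le T$}.
\]
Passing from $V$ to a nearby $V_{h+1}$ changes each $\xi_\tau$ by at most $1/T$, and this norm by at most $1$.

By linearity, $r_h+P_hV_{h+1}=\phi^\top w^\circ$ with $\|w^\circ\|\le3\sqrt d$. Since $\Lambda_h^s(w_h-w^\circ)=\sum_{\tau<s}\phi_h^\tau\xi_\tau(V_{h+1})-w^\circ$,
\[
\|w_h-w^\circ\|_{\Lambda_h^s}\le6d\sqrt\iota+1+3\sqrt d\le\beta/2 .
\]
Also $\phi^\top w^\circ\in[0,\alpha_h]\subset[0,1]$, so
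\[
\bigl|[\phi^\top w_h]_1-\phi^\top w^\circ\bigr|\le\min\{1,\tfrac\beta2\|\phi\|_{(\Lambda_h^s)^{-1}}\}\le b_h^s .
\]
Projection onto $[0,\alpha_h]$ moves a number towards $\phi^\top w^\circ$ without crossing it. This gives \eqref{eq:exploit} and the upper bound in \eqref{eq:explore}. For the lower bound, either $b_h^s=1$ and then $Q_h=1$, or the error just displayed is at most $b_h^s/2$.
\end{proof}

\begin{lemma}[Stopped Telescoping]\label{lem:tel}
Fix $\pi$ and $s$. Let $W_h:\cS\to[-1,1]$ with $W_{H+1}=0$, and call $W_h(x)-P_hW_{h+1}(x,\pi_h(x))$ the residual of $W$. If all residuals are nonpositive, then $W_1(x_1)\le0$. If they are at most $\kappa b_h^s(x,\pi_h(x))+\eta$, where $\kappa,\eta\ge0$, then
\[
W_1(x_1)\le(\kappa+1)\,\EE_\pi D_s+H\eta .
\]
\end{lemma}

\begin{proof}
For any stopping time $\nu\le H+1$,
\[
W_1(x_1)=\EE_\pi\Bigl[\sum_{h<\nu}\bigl(W_h(x_h)-P_hW_{h+1}(x_h,a_h)\bigr)+W_\nu(x_\nu)\Bigr].
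\]
Take $\nu=H+1$ for the first claim. For the second, let $\nu$ be the first step at which the running sum of bonuses reaches $1$, or $H+1$ if there is none. Then $\sum_{h<\nu}b_h^s\le D_s$ and $W_\nu(x_\nu)\le\mathbf 1\{\nu\le H\}\le D_s$.
\end{proof}

\subsection{Bounding the Width}

Let $L=2\beta^2H^2d$ and $\ell=\log(1+K)$, and put $\psi(k)=\sqrt{L/k}+L\ell/k$.

\begin{lemma}\label{lem:width}
On the event of Lemma~\ref{lem:conf}, and outside a further event of probability $Te^{-\iota}$, we have $g_{K+1}\le2^{11}\psi(K)$.
\end{lemma}

\begin{proof}
\emph{Exploration nearly maximizes the width.} Consider the pass of round $j\le K$. For any $\pi$, backward induction with the lower bound in \eqref{eq:explore} gives
\[
V_h(x)\ge\tfrac12\,\EE_\pi\bigl[\min\{1,b_h^j+\dots+b_H^j\}\bigm|x_h=x\bigr].
\]
Indeed, the right side is at most $1$, and by the induction hypothesis it is at most $(b_h^j/2+P_hV_{h+1})(x,\pi_h(x))$. The upper bound in \eqref{eq:explore} lets us apply Lemma~\ref{lem:tel} to $W=V$ and $\pi^j$ with $\kappa=3$. Thus
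\begin{equation}\label{eq:greedy}
g_j\le2V_1(x_1)\le8\,\EE_{\pi^j}D_j .
\end{equation}

\emph{Potentials.} Fix $k$. For $j\ge k$, define the function of a trajectory
\[
y_j=\beta\sum_h\bigl\|(\Lambda_h^j)^{-1}\phi(x_h,a_h)\bigr\|_{\Lambda_h^k}.
\]
A hat, as in $\hat y_j$, denotes the value on the trajectory observed in round $j$. Put $q=\|\phi_h^j\|^2_{(\Lambda_h^j)^{-1}}\le1$. The rank-one update from $\Lambda_h^j$ to $\Lambda_h^{j+1}$ raises $\log\det\Lambda_h^j$ by $\log(1+q)\ge q/2$. By the Sherman--Morrison formula, it lowers $\operatorname{tr}(\Lambda_h^k(\Lambda_h^j)^{-1})$ by $\|(\Lambda_h^j)^{-1}\phi_h^j\|^2_{\Lambda_h^k}/(1+q)$. This trace starts at $d$ and stays positive. Telescoping in $j$ and using Cauchy--Schwarz in $h$, we get for $t\le T$
\begin{equation}\label{eq:pot}
\sum_{j\le t}\hat z_j^2\le L\log(1+t),\qquad\sum_{k\le j\le t}\hat y_j^2\le L .
\end{equation}

\emph{Doubling.} We have $\phi^\top(\Lambda_h^j)^{-1}\phi\le\|\phi\|_{(\Lambda_h^k)^{-1}}\|(\Lambda_h^j)^{-1}\phi\|_{\Lambda_h^k}$, so $z_j^2\le z_ky_j$ by Cauchy--Schwarz. With $Y_j=\min\{1,y_j+z_j^2\}$, it follows that
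\[
D_j^2\le D_kY_j .
\]
Indeed, if $z_k\le1$ then $D_j^2=z_j^2\le z_k\min\{1,y_j\}$, and otherwise $D_k=1$. Now \eqref{eq:greedy} and Cauchy--Schwarz give $g_j^2\le64\,g_k\,\EE_{\pi^j}Y_j$.

Let $k$ be a power of two with $2k\le K+1$, and sum over $k\le j<2k$. By Lemma~\ref{lem:mart}, \eqref{eq:pot} and $\iota\le L\ell$, outside an event of probability $e^{-\iota}$,
\[
k\,g_{2k}^2\le128\,g_k\bigl(\sqrt{kL}+L\ell+\iota\bigr)\le2^8\,k\,g_k\,\psi(k).
\]
There are at most $T$ such $k$. Since $g_1\le1\le\psi(1)$ and $\psi(k)\le2\psi(2k)$, induction gives $g_k\le2^{10}\psi(k)$ for all powers of two $k\le K+1$. The largest of these exceeds $K/2$, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Consider an exploitation pass with reward $r$, and any policy $\pi$. At $a=\pi_h(x)$, the residual of $W_h=V_h-V_h^\pi(\cdot;r)$ is
\[
\bigl[V_h(x)-Q_h(x,a)\bigr]+\bigl[Q_h-r_h-P_hV_{h+1}\bigr](x,a).
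\]
The second bracket is controlled by \eqref{eq:exploit}. We apply Lemma~\ref{lem:tel} to $\pm W$ in three cases.

\emph{Evaluation.} The first bracket vanishes when $\pi$ is the evaluated policy, so
\begin{equation}\label{eq:eval}
0\le\sigma\bigl(V_1(x_1)-V^\pi(r)\bigr)\le3g_s .
\end{equation}
The same holds in a planning pass when $\pi$ is exactly greedy.

\emph{Planning.} The first bracket is nonnegative for every $\pi$. Taking $\pi$ optimal shows that $V^*(r)-V_1(x_1)$ is at most $0$ if $\sigma=1$, and at most $3g_s$ if $\sigma=-1$. Combining this with \eqref{eq:eval} for a greedy policy gives
\begin{equation}\label{eq:plan}
0\le\sigma\bigl(V_1(x_1)-V^*(r)\bigr)\le3g_s .
\end{equation}

\emph{The executed policy.} In the pass that selects $\pi^t$, the first bracket for $\pi=\pi^t$ is at most $1/(HT)$ by \eqref{eq:sel}. With \eqref{eq:plan}, this gives
\begin{equation}\label{eq:gap}
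\gamma_t\le V_1(x_1)-V^{\pi^t}(R)\le3\,\EE_{\pi^t}D_s+1/T .
\end{equation}

Since $s\ge K+1$, Lemma~\ref{lem:width} bounds the right sides of \eqref{eq:eval}--\eqref{eq:gap} by $2^{13}\psi(K)$. From $d^3H^4\iota T^2=(\Delta/H)^3\le8K^3$ we get $L\le16c^2K^3/(HT)^2$, and hence $T\psi(K)\le16c^2K\rho$. In the original units, each error is therefore at most $2^{17}c^2\rho\,n_RHK/T\le\varepsilon$. This proves the bounds on $F_t^{-i}$ and $G_t^{-i}$, and $\sum_{t>K}\gamma_t\le\cE$.

Under \EWC{} we have $s=t$. Then \eqref{eq:gap}, Lemma~\ref{lem:mart} and \eqref{eq:pot} give
\[
\sum_{t>K}\gamma_t\le1+6\sum_{t\le T}\hat z_t+6\iota\le13\sqrt{TL\iota},
\]
which is at most $Cn_R\Delta'$ in the original units. The total failure probability is at most $(T+2)e^{-\iota}\le\delta/(3n)$.\qed

\section{Proof of Lower Bound}

In all instances below, rewards are deterministic and vanish at step 1. The first action $a$ leads to an absorbing state. That state is either certain or is decided by a coin of bias $p(a)\in[1/4,3/4]$.

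Let two instances differ only in their biases $p$ and $p'$. Let $\PP$ and $\PP'$ be the laws of the whole interaction, including the prices, and let $a^t$ be the first action of round $t$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))\le6(p-p')^2$. The chain rule and Pinsker's inequality therefore give, for every event $A$,
\begin{equation}\label{eq:test}
\EE\sum_t\bigl(p(a^t)-p'(a^t)\bigr)^2\le\frac1{12}\quad\Longrightarrow\quad\PP(A)+\PP'(A^c)\ge\frac12 .
\end{equation}
The sum runs over rounds in which a coin is tossed. It suffices to prove each term of Theorem~\ref{thm:low} separately.

\paragraph{Cost of Learning Prices.}
Let $m=\lfloor n/3\rfloor$ and $r_0=0$. There are three absorbing states. In $s_1$, a group of $m$ agents each receive reward $1$ per step. In $s_2$, a disjoint group of $2m-1$ agents do. All other rewards are $0$. A safe action leads to $s_1$. A risky action leads to $s_2$ with probability $p$, and otherwise to $s_3$.

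This is a linear MDP. Give $s_j$ the basis vector $\be_j$ as its feature, and give the two initial actions the features $\be_1$ and $\be_4$. Take $\mu_h=(\delta_{s_1},\delta_{s_2},\delta_{s_3},p\delta_{s_2}+(1-p)\delta_{s_3},0,\dots,0)$.

Compare $p=1/2$ with $p=1/2+\eta$, where $\eta=\min\{1/(4m),(nT)^{-1/3}\}$. In both cases $m-1<(2m-1)p<m$. So the safe action is optimal, only the first group pays, and
\[
u_{0*}=m(H-1)\bigl((2m-1)p-m+1\bigr).
\]
The two values of $Tu_{0*}$ differ by at least $Tm^2(H-1)\eta$.

If $p=1/2$, each risky round loses welfare $(H-1)/2$. If the expected number of risky rounds in that instance exceeds $1/(12\eta^2)$, then $\EE M_T\ge n(H-1)/(24\eta^2)$.

Otherwise \eqref{eq:test} applies. Since $\Reg_T^\sharp+\Reg_{0T}=\Reg_T^W\ge0$, we have
\[
M_T\ge|\Reg_{0T}|=\Bigl|Tu_{0*}-\sum_{i,t}p_{it}\Bigr| .
\]
Let $A$ be the event that the revenue $\sum_{i,t}p_{it}$ exceeds the midpoint of the two values of $Tu_{0*}$. In one of the instances, the revenue is on the wrong side of the midpoint with probability at least $1/4$. There $\EE M_T\ge Tm^2(H-1)\eta/8$. By the choice of $\eta$, both bounds are $\Omega(nH\min\{T,(nT)^{2/3}\})$.

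\paragraph{Cost of Learning Welfare.}
Let $k=d-2$ and $\eta=1/(8\sqrt T)$, so that $k\eta\le1/4$. Actions $a$ and instances $v$ range over $\{\pm1\}^k$. With probability $1/2+\eta\langle a,v\rangle$, action $a$ leads to a state $s_+$ where everyone has maximal reward. Otherwise it leads to a state $s_-$ with no reward. This is a linear MDP, with
\begin{gather*}
\phi(x_1,a)=(a/\sqrt{2k},\tfrac12,\tfrac12),\qquad\phi(s_+,\cdot)=\be_{d-1},\qquad\phi(s_-,\cdot)=\be_d,\\
\mu_h(s_+)=(\sqrt{2k}\,\eta v,1,0),\qquad\mu_h(s_-)=(-\sqrt{2k}\,\eta v,0,1).
\end{gather*}
Flipping $v_j$ changes each bias by $2\eta$, and $4\eta^2T\le1/12$. By \eqref{eq:test}, the probability that $a_j^t\ne v_j$ is at least $1/4$ on average over $v$. Each wrong coordinate loses welfare $2\eta(H-1)n_R$. Hence for some $v$,
\[
\EE M_T\ge n\,\EE\Reg_T^W\ge nn_Rk(H-1)\sqrt T/16 .
\]
This proves Theorem~\ref{thm:low}.\qed

\section{Proof of Proposition~\ref{prop:need}}

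The proofs of the theorems do not use this section. In both examples $n=R_{\max}=1$, and rewards are in the original units.

\paragraph{(a) Exact Maximization Can Memorize the Data.}
Take $H=2$, $d=3$ and $\delta=1/4$. Let $T\to\infty$ through values for which $K=3m$ with $m$ an integer. The states are $x_1$ and $1,\dots,N$, where $N=K^3$. Every feature has coordinate sum $1$, and every coordinate of $\mu_h$ is the uniform distribution on $[N]$. Thus all transitions are uniform. Let $\phi(x_1,\cdot)=\be_1$, with no reward at step 1. At step 2, let $\theta_{1,2}=(1,0,0)$ and $\theta_{0,2}=(0,1,\frac12)$.

In each state $x\in[N]$, the first three actions have features $\be_1,\be_2,\be_3$. The only reward noise is in the seller's observation for $\be_3$ in state $x$, where it is $\pm(m+1)\eta3^{-x}$ with a fair sign. The other actions are the numbers $a=\eta\sum_x\epsilon_x3^{-x}$ with digits $\epsilon_x\in\{-1,0,1\}$. Each such number determines its digits.

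Put $\kappa=m/(m+1)$, $\beta'=4\beta/\sqrt{m+1}=o(1)$ and $v=(0.8,0.4,-0.2)$. Near $v$, the third coordinate and the norm are local coordinates on the plane of vectors with sum $1$. So for small enough $\eta\le K^{-2}$, this plane contains vectors $v_a$ within $1/K$ of $v$ with
\[
(v_a)_3=a-0.2,\qquad\beta'\|v_a\|=\beta'\|v\|+\kappa a/2-a^2/2 .
\]
Let $\phi(x,a)=v_a$ if the digit $\epsilon_x$ of $a$ is $0$. Otherwise let $\phi(x,a)$ be $v_a$ with its first two coordinates exchanged. For large $T$, all norm and reward bounds hold.

During exploration, $Q_2$ is a nondecreasing function of the bonus. While the Gram matrix is diagonal, a least-used $\be_j$ is a maximizer, so only the $\be_j$ are played. Each is played until its $Q_2$ drops below the cap, which takes $O(\beta^2)=o(K)$ rounds. After that they are played in rotation. Hence $\Lambda_2^{K+1}=(m+1)I$.

With probability $1-o(1)$, the $K$ sampled states are distinct. Planning for $R$ then gives $w_2=(\kappa,\kappa,\kappa/2+\xi)$. Here $\xi$ is an action whose nonzero digits mark the $m$ states where $\be_3$ was played. Therefore
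\[
Q_2(x,a)=\mathrm{const}+\xi a-a^2/2=1.1+o(1),
\]
while the first three actions have $Q_2\le1+o(1)$. The unique greedy action in every state of $[N]$ is $\xi$.

Under $\xi$, the seller's reward is $0.7+o(1)$ on marked states and $0.3+o(1)$ elsewhere. The marked states are a third of the sample but a vanishing fraction of $[N]$. So $G_t^{-1}=13/30+o(1)$, whereas $V^{\pi^t}(r_0)=9/30+o(1)$. Also $F_t^{-1}=1+o(1)$ and $u_{0*}=V^*(r_0)=1$. Thus $\Reg_{0T}=(2/15+o(1))T$ for every $\zeta_2,\zeta_3$.

\paragraph{(b) The Bonus Can Stay Saturated.}
Take one state, $H=1$, $d=2$, $\phi(a)=(1-a,a)$, $r_0=0$ and $r_1(a)=a$, without noise. Let $\iota\to\infty$, with $T=\lfloor\beta^2\log(\beta^2/4)\rfloor$ and $\delta=72Te^{-\iota}$. Then $K\le\Delta=o(T)$. The actions, listed in increasing order, are
\[
a_t=\beta^{-1}(1+\beta^{-2})^{(t-1)/2}\le\tfrac12\quad(t\le T),
\]
followed by $1$. They satisfy $\beta^2a_t^2=1+\sum_{j<t}a_j^2$.

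Suppose that each round $j<t$ played an action at most $a_j$. Then for all $s\le t$,
\[
\beta\|\phi(a_t)\|_{(\Lambda_1^s)^{-1}}\ge\beta a_t/\|\be_2\|_{\Lambda_1^s}\ge1 .
\]
So $Q_1(a_t)$ equals the cap in every pass of round $t$ with $\sigma>0$, and round $t$ plays an action at most $a_t$. By induction this holds in all rounds. Under $(\OPT,\PES)$ we get $F_t^{-1}=1$ and $G_t^{-1}=0$, so $u_{1t}\le-1/2$ for $t>K$. Hence $-U_{1T}\ge(1/2-o(1))T$, while Table~\ref{tab} asserts $O(\Delta)=o(T)$. Condition \eqref{eq:sel} holds because there are only $T+1$ policies.\qed

\section{Other Supporting Lemmas}

\begin{lemma}[{\citealp[Theorem~1]{aps}}]\label{lem:aps}
Let $(\mathcal F_\tau)$ be a filtration. Let $\phi_\tau\in\mathbb R^d$ be $\mathcal F_{\tau-1}$-measurable. Let $\xi_\tau$ be $\mathcal F_\tau$-measurable, with $\EE[e^{u\xi_\tau}\mid\mathcal F_{\tau-1}]\le e^{u^2/2}$ for all real $u$. Put $\Lambda_s=I+\sum_{\tau<s}\phi_\tau\phi_\tau^\top$. With probability at least $1-p$, for all $s$,
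\[
\Bigl\|\sum_{\tau<s}\phi_\tau\xi_\tau\Bigr\|_{\Lambda_s^{-1}}^2\le\log\det\Lambda_s+2\log(1/p).
\]
\end{lemma}

The last lemma is a standard Chernoff bound.

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_m\in[0,1]$ be adapted to $(\mathcal F_j)$. With probability at least $1-e^{-\iota}$,
\[
\sum_j\EE[X_j\mid\mathcal F_{j-1}]\le2\sum_jX_j+2\iota .
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$. Hence $\exp\sum_{j\le t}\bigl(\frac12\EE[X_j\mid\mathcal F_{j-1}]-X_j\bigr)$ is a supermartingale starting at $1$. Apply Markov's inequality.
\end{proof}

\end{document}
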